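\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{quest}{Question}

\title{Zero forcing number, eigenvalue multiplicity\\ and strong structural controllability:\\ a nearly quadratic bound for undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

The zero forcing number $Z(G)$ of a simple undirected graph is an upper bound for $M(G)$, the largest multiplicity of an eigenvalue of a real symmetric matrix with graph $G$. We prove the converse inequality $Z(G)\le M(G)^{2+o(1)}$ for every simple undirected graph, whatever its order and its degrees. This bounds the price of not knowing the weights of an undirected networked system. If every symmetric realization can be controlled by $m$ inputs designed with full knowledge of its weights, then one set of at most $m^{2+o(1)}$ vertices controls all the realizations. We explain why the exponent $2$ is a natural barrier, but we do not prove that it is optimal.

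\section{Introduction}

A finite simple undirected graph $G$ describes the set $\mathcal{Q}_{su}(G)$ of real symmetric matrices whose off-diagonal entry $a_{ij}$ is nonzero exactly when $\{i,j\}$ is an edge. The diagonal is unrestricted. A basic part of the inverse eigenvalue problem for $G$ is to find how large the multiplicity of an eigenvalue can be in this set \cite{fallat}. After a shift of the diagonal, this largest multiplicity is the \textbf{maximum nullity}
$$M(G)=\max\{\dim\ker A: A\in\mathcal{Q}_{su}(G)\}.$$
The minimum rank of $G$ is $|G|-M(G)$.

The standard combinatorial bound for $M(G)$ comes from the following \textbf{color change rule}. Each vertex is black or white, and a black vertex with exactly one white neighbor forces that neighbor to become black. A \textbf{zero forcing set} is an initial black set from which the whole graph becomes black. The \textbf{zero forcing number} $Z(G)$ is the least size of such a set. It was proved in \cite{aim} that
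$$M(G)\le Z(G).$$
Equality holds for trees but not in general. For the $5$-cycle with a pendant vertex attached to each vertex, $M=2$ and $Z=3$ \cite{aim}. It is natural to ask how far apart the two numbers can be.

Both numbers count inputs in the control of a networked system. When the weights are known, the number of inputs needed is the largest geometric multiplicity of an eigenvalue \cite{hautus,yuan}. When only the graph is known, one asks for strong structural controllability \cite{mayeda}. Monshizadeh, Zhang and Camlibel \cite{monsh} and Trefois and Delvenne \cite{trefois} showed that this property is governed by zero forcing. The gap between $M(G)$ and $Z(G)$ is therefore the cost of not knowing the weights.

In this paper, we show that this cost is at most nearly quadratic. Logarithms are in base $2$.

\begin{thm}\label{main}
There is an absolute constant $C$ such that every nonempty simple undirected graph $G$, with $M=M(G)$, satisfies
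$$Z(G)\le M^2\,2^{C\sqrt{\log (2M)}}.$$
\end{thm}

A symmetric matrix must satisfy about $K^2/2$ equations to have nullity $K$. The proof thus has to extract almost one free parameter from each vertex of a minimum zero forcing set. It does so by finding about $K$ disjoint connected sets, each with about $K$ neighbors which stay well connected after all these sets are deleted. The graph may have separators much smaller than $K^2$, so the connected sets must share the paths that join them. Most of the work is to keep these paths alive.

The paper is organized as follows. Section 2 states the control problem. Section 3 turns suitable connected sets, called frames, into null vectors. Section 4 divides a minimum zero forcing set among robust clusters. Section 5 shows how to delete one connected set without disconnecting the clusters, and Section 6 repeats this step to build a frame. Section 7 proves Theorem \ref{main} and its consequence for control. Section 8 discusses related results and Section 9 concludes.

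\section{Strong controllability: problem formulation}

In this section, we recall what $M(G)$ and $Z(G)$ mean for a networked system
$$\dot x(t)=Ax(t)+Bu(t).$$

Suppose first that $A\in\mathcal{Q}_{su}(G)$ is known and that $B$ may be any real matrix. The least number of columns of $B$ for which $(A,B)$ is controllable is the largest multiplicity of an eigenvalue of $A$ \cite{hautus,yuan}. In the worst case over $A$, this number is $M(G)$.

Suppose now that only $G$ is known. For a vertex set $S$, let $B(S)$ be the matrix whose columns are the unit vectors indexed by $S$. The system is \textbf{strongly $S$-controllable} if $(A,B(S))$ is controllable for every real matrix $A$, symmetric or not, whose off-diagonal zero-nonzero pattern is given by $G$.

\begin{thm}[\cite{monsh,trefois}]\label{ssc}
The system is strongly $S$-controllable if and only if $S$ is a zero forcing set of $G$. The same holds for self-damped systems, in which the diagonal entries of $A$ are required to be nonzero.
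\end{thm}

We address the following question.

\begin{quest}\label{q}
If every $A\in\mathcal{Q}_{su}(G)$ can be controlled with $m$ inputs, how large must a set $S$ be for the system to be strongly $S$-controllable?
\end{quest}

\section{Maximum nullity and frames}

In this section, we give two ways of constructing null vectors inside a prescribed part of the graph.

For a vertex set $D$ of a graph $H$, let $N_H(D)$ be the set of vertices outside $D$ with a neighbor in $D$, and let $N_H[D]=D\cup N_H(D)$. The functions $|N_H[D]|$ and $|N_H(D)|$ are submodular. A vertex set is connected if it induces a connected graph. Disjoint paths are vertex-disjoint, and a path may consist of one vertex.

\begin{defi}
A set $B\subseteq V(G)$ \textbf{supports} $t$ if some matrix of $\mathcal{Q}_{su}(G)$ has at least $t$ independent null vectors which vanish outside $B$.
\end{defi}

This property involves only the diagonal entries on $B$ and the weights of the edges with an end in $B$. Hence, if $B_1,\dots,B_g$ are pairwise disjoint and non-adjacent and $B_i$ supports $t_i$, then
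\begin{equation}\label{add}
M(G)\ge t_1+\dots+t_g .
\end{equation}

A \textbf{fort} \cite{fast} is a nonempty set $F$ such that no vertex outside $F$ has exactly one neighbor in $F$.

\begin{lem}\label{fort}
Let $U$ be a subset of a minimum zero forcing set. If $|U\cap B|>2|N_G(B)|$, then $B$ supports $1$.
\end{lem}
\begin{proof}
Let $U_0\supseteq U$ be a minimum zero forcing set, and fix a chronological list of its forces. Color black $U_0\setminus B$, the set $N_G(B)$, and the vertices forced in the list by a vertex of $N_G(B)$. These are fewer than $|U_0|$ vertices. Replaying the forces performed by the vertices outside $N_G[B]$ colors everything outside $B$. By minimality, the process stops with a nonempty white set, which is a fort $F\subseteq B$.

For each vertex of $N_G(F)$, give its edges to $F$ nonzero weights with sum zero. Give the other edges weight $1$, and choose the diagonal on $F$ so that the indicator vector of $F$ is a null vector.
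\end{proof}

\begin{defi}
Let $\partial$ be a set of $s$ vertices and $B$ a component of $G-\partial$. Let $T_1,\dots,T_t$ be disjoint connected subsets of $B$. Put $B'=B\setminus\bigcup_i T_i$ and $L_i=N_G(T_i)\cap B'$. These sets form a \textbf{$t$-frame} in $B$ if, for all $i,j$ and every vertex $v$,
\begin{enumerate}[(i)]
\item $G[B']$ contains $2(s+t)$ disjoint paths from $L_i-v$ to $L_j$;
\item $G[B'\cup\partial]$ contains $s$ disjoint paths from $\partial$ to $L_i-v$.
\end{enumerate}
\end{defi}

\begin{thm}\label{frame}
If $B$ contains a $t$-frame, then $B$ supports $t$.
\end{thm}
\begin{proof}
Choose algebraically independent values for the diagonal on $B'$, the edges inside $B'$ and the edges between $B'$ and $\partial$. They form a symmetric $B'\times B'$ matrix $\Theta$ and a $B'\times\partial$ matrix $\Xi$. Put $\Gamma=\Theta^{-1}$, and let $y_b$, for $b\in\partial$, be the columns of $-\Gamma\Xi$.

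By (i), the submatrix $\Gamma[L_i-v,L_j]$ has rank at least $2(s+t)$. Indeed, set all edge weights off the paths to zero. Then $\Theta$ is a direct sum of irreducible tridiagonal matrices, whose inverses have nonzero corner entries. So the minor indexed by the ends of the paths is a nonzero rational function. In the same way, (ii) shows that the vectors $y_b$ are independent on each $L_i-v$.

We choose vectors $a_1,\dots,a_t\in\mathbb{R}^{B'}$ in turn, such that
\begin{enumerate}[-]
\item $a_j$ has support exactly $L_j$, and is orthogonal to the space $V_j$ spanned by the $y_b$ and by $\Gamma a_1,\dots,\Gamma a_{j-1}$;
\item the $y_b$ and $\Gamma a_1,\dots,\Gamma a_j$ are independent on each $L_i-v$.
\end{enumerate}
To see that this is possible, consider the space $\mathbb{R}^{L_j}\cap V_j^\perp$. It lies in no coordinate hyperplane of $\mathbb{R}^{L_j}$, because no nonzero vector of $V_j$ vanishes on $L_j-v$. Its image under $\Gamma$, restricted to $L_i-v$, has dimension at least $2(s+t)-\dim V_j>\dim V_j$. A generic vector of this space therefore has both properties.

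Choose a spanning tree and a root in each $T_i$. For $\varepsilon\ne0$, extend $\Theta$ and $\Xi$ to a symmetric matrix $A$ as follows. On $T_i$, put $\varepsilon^{-1}$ times the Laplacian of the spanning tree, and add a number $d_i$ to the diagonal entry of the root. For each $l\in L_i$, give weight $a_i(l)$ to one edge from $l$ to $T_i$. Give weight $\varepsilon$ to all remaining edges, and take the remaining diagonal entries to be zero.

Let $u$ be a root or a vertex of $\partial$. Consider the vectors $x$ equal to $1$ at $u$ and to $0$ at every other root and every other vertex outside $B$. Impose $(Ax)_v=0$ for every non-root $v\in B$. After the equations with $v\in\bigcup T_i$ are multiplied by $\varepsilon$, this square system has polynomial coefficients. It is nonsingular at $\varepsilon=0$, where it makes $x$ constant on each $T_i$. For its solution, put
$$\Sigma_{iu}=\sum_{v\in T_i}(Ax)_v .$$
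The Laplacian terms cancel in this sum, so $\Sigma_{iu}$ is a smooth function of $(a,d,\varepsilon)$ near $\varepsilon=0$. Writing $j$ for the root of $T_j$, we have at $\varepsilon=0$
$$\Sigma_{ib}=a_i^Ty_b,\qquad \Sigma_{ij}=\delta_{ij}d_i-a_i^T\Gamma a_j .$$
All these numbers vanish if $d_i=a_i^T\Gamma a_i$.

At this point, the derivative of $(\Sigma_{ib},\Sigma_{ij})_{b\in\partial,\,j\le i}$ with respect to $(a,d)$ is block triangular in $i$. Each diagonal block is onto, since the vectors spanning $V_i$ are independent on $L_i$. By the implicit function theorem, the equations have a nearby solution for small $\varepsilon\neq0$, and then $A\in\mathcal{Q}_{su}(G)$.

For $\varepsilon\ne0$, the $\Sigma_{iu}$ are the root rows of the Schur complement of $A[B\cup\partial]$ onto the roots and $\partial$. By symmetry, all its root rows and root columns vanish. Hence the $t$ vectors $x$ belonging to the roots are null vectors of $A$.
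\end{proof}

\section{Zero forcing sets and clusters}

In this section, we divide a large minimum zero forcing set among subgraphs which are hard to break.

From here to Section 7, fix an integer $K\ge2$ and put
$$p=\lceil\sqrt{\log K}\rceil,\qquad z=\lceil K^2\,2^{\alpha\sqrt{\log K}}\rceil,\qquad \Lambda=\lceil\log z\rceil,$$
$$c=40\cdot20^pK,\qquad \kappa=25c,\qquad \omega=100\Lambda,\qquad h=100\kappa\Lambda^2 .$$
Here $\alpha$ is an absolute constant, so large that for all $K\ge2$
\begin{equation}\label{size}
z\ge 10^6\,p\,K^{1+1/p}\Lambda^2\omega^2h .
\end{equation}
Such a constant exists, because the right side is $10^{15}p\,20^pK^{2+1/p}\Lambda^6$ and $\Lambda\le(\alpha+4)\log K$.

We assume that $Z(G)\ge z$, and our goal is to prove that $M(G)\ge K$. Let $U$ consist of $z$ vertices of a minimum zero forcing set. The \textbf{weight} $w$ of a set or subgraph is the number of its vertices in $U$.

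\begin{defi}
Let $H$ be an induced subgraph of $G$.
\begin{enumerate}[-]
\item A \textbf{split} deletes a set $D$ with $|N_H(D)|\le\kappa$ and $h\le w(D)\le w(H)/2$. It has no cost.
\item A \textbf{trim} deletes any set $S$. Its \textbf{cost} is $|N_H(S)|+w(S)$.
\end{enumerate}
In a sequence of operations, each one refers to the graph left by the previous ones. The graph $H$ is \textbf{robust} if, in every sequence starting from $H$, the total weight deleted by splits is at most $\omega$ times the total cost.
\end{defi}

\begin{lem}\label{clusters}
Either $M(G)\ge K$, or there are a number $n\ge z/(20K)$ and $m<K$ disjoint robust induced subgraphs, each of weight at least $n$, with $mn\ge z/(5\Lambda)$.
\end{lem}
\begin{proof}
Start with the family $\{G\}$. While some member is not robust, perform a violating sequence on it. Replace that member by the graph which remains and by the subgraphs induced on the sets split off. The new members are smaller, so the process ends.

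A vertex is split off at most $\Lambda$ times, since the weight of the graph containing it is at least halved each time. The total weight split off is thus at most $z\Lambda$. Hence the total cost is at most $z/100$, and there are at most $z\Lambda/h$ splits.

At each operation, mark the neighbors of the deleted set in the current graph. At most $2z/100$ vertices are marked. For a final member $H$, let $H^-$ be its set of unmarked vertices. Let $X_H$ be the union of the sets marked at the splits whose deleted set contains $H$. Then $|X_H|\le\kappa\Lambda$, and $\sum_H|X_H|\le\kappa\Lambda\cdot z\Lambda/h=z/100$.

Consider an edge from $H^-$ to a vertex $u$ outside $H$, and the first operation separating its ends. That operation must be a split whose deleted set contains $H$. So $u$ is marked and belongs to $X_H$. It follows that the sets $H^-$ are pairwise non-adjacent. Moreover $|N_G(H^-)|\le b(H)$, where $b(H)$ is $|X_H|$ plus the number of marked vertices of $H$.

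If $w(H)>3b(H)$, then $H^-$ supports $1$ by Lemma \ref{fort}. Since $\sum_H b(H)\le3z/100$, these members have total weight at least $0.9z$. If there are $K$ of them, then $M(G)\ge K$ by (\ref{add}). Otherwise, those of weight at least $z/(10K)$ have total weight at least $0.8z$. Sort them into at most $2\Lambda$ weight ranges $[n,2n)$, with $n$ a power of $2$, and keep the range of largest total weight.
\end{proof}

We assume from now on that the second case holds, and we call these $m$ subgraphs the \textbf{clusters}. By (\ref{size}), $n\ge2000\,\omega^2h$.

A vertex set is \textbf{big} for a cluster $H$ if it contains more than two thirds of $U\cap V(H)$. Two sets which are big for $H$ meet, so a graph has at most one big component. A graph $J$ is \textbf{$q$-firm} for $H$ if $J-X$ has a big component whenever $|X|\le q$. This component is denoted by $\beta_J(X)$. It contains every big connected set of $J-X$.

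\begin{lem}\label{core}
Take a sequence of operations on a cluster $H$, of cost at most $n/(20\omega)$, and continue it by splits until none is possible. The resulting graph $J$, called a \textbf{core} of $H$, has weight at least $0.9\,w(H)$ and is $\kappa$-firm. Moreover, $w(\beta_J(X))>w(J)-2h$ whenever $|X|\le\kappa$.
\end{lem}
\begin{proof}
By robustness, the weight lost is at most $(\omega+1)n/(20\omega)\le w(H)/10$. Suppose that the components of $J-X$ other than a heaviest one have total weight at least $h$. If one of them has weight at least $h$, it can be split off. Otherwise some union of them has weight in $[h,2h)$ and can be split off. Both are impossible. Since $|X|\le h$, the heaviest component has weight more than $w(J)-2h\ge0.7\,w(H)$.
\end{proof}

In particular, $H$ admits no split and is a core of itself. So $G$ is $\kappa$-firm for every cluster. For $\lambda\le\kappa$, two clusters are \textbf{$\lambda$-equivalent} if they have the same component $\beta_G(X)$ for all $X$ with $|X|<\lambda$.

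\section{Clusters and free sets}

In this section, we find a connected set with many exits whose deletion keeps all the clusters joined to a given set of vertices. In the first two lemmas, the word big refers to one fixed cluster.

\begin{defi}
A set $P\subseteq V(J)$ is \textbf{free} in $J$ if, whenever $|X|<|P|$, the graph $J-X$ has a big component which meets $P$. In a $|P|$-firm graph, a free set $P$ is \textbf{closed} if $P+v$ is free for every $v\in\beta_J(P)$. Its \textbf{gate} is the graph $J[P\cup\beta_J(P)]$.
\end{defi}

If $P$ is free and $|X|<|P|$, then
\begin{equation}\label{few}
|P\setminus\beta_J(X)|\le|X| .
\end{equation}
Otherwise, deleting $X\cup(P\cap\beta_J(X))$ would contradict freeness. Hence subsets of free sets are free. A set which is free in a subgraph of $J$ is free in $J$. Finally, in a $|P|$-firm graph, each vertex $u$ of a free set $P$ has a neighbor in $\beta_J(P)$, because $\beta_J(P-u)$ contains $u$.

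\begin{lem}\label{free}
Let $J$ be $q$-firm and let $2|P|\le q$.
\begin{enumerate}[(a)]
\item There is a closed set $Q$ with $|Q|\le|P|$ and $\beta_J(Q)\subseteq\beta_J(P)$. If $P$ is free, then $|Q|=|P|$ and there are $|P|$ disjoint paths from $P$ to $Q$. They avoid $\beta_J(Q)$ and, apart from their first vertices, lie in $\beta_J(P)$.
\item If $P$ is closed and $v\in\beta_J(P)$, then $P+v$, and hence $P$, is free in the gate of $P$.
\item Let $Q$ be free in an induced subgraph $Y$ of $J$, and let $Q_1\subseteq Q$. Take disjoint paths, one ending at each vertex of $Q_1$, with no other vertex in $Y$. Then their first vertices form a free set in the union of these paths and $Y-(Q\setminus Q_1)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Among the sets $Q$ with $|Q|\le|P|$ and $\beta_J(Q)\subseteq\beta_J(P)$, choose one with $|Q|$ minimum and then $\beta_J(Q)$ minimal. If $|X|\le|Q|$ and $\beta_J(X)$ misses $Q$, then $\beta_J(X)\subseteq\beta_J(Q)$. This forces $|X|=|Q|$ and $\beta_J(X)=\beta_J(Q)$. So $Q$ is closed.

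If $P$ is free, then $|Q|=|P|$, since $\beta_J(Q)$ misses $P$. For $|X|<|P|$, the component $\beta_J(X)$ meets both $P$ and $Q$, so Menger's theorem gives the paths. Each of them meets $P$ only at its first vertex and $Q$ only at its last. Their location follows, because $P$ misses $\beta_J(Q)$ and $Q\subseteq P\cup\beta_J(P)$.

(b) Let $|X|\le|P|$. The component $\beta_J(X)$ contains $\beta_J(X\cup P)$ and meets $P+v$. Inside it, a shortest path between these two sets stays in the gate.

(c) Let $|X|<|Q_1|$. Let $X'$ consist of $Q\setminus Q_1$, the vertices of $X$ in $Y-Q$, and the last vertices of the paths which meet $X$. Then $|X'|<|Q|$. So the big component of $Y-X'$ contains the last vertex of a path which avoids $X$. This component avoids both $X$ and $Q\setminus Q_1$.
\end{proof}

\begin{lem}\label{grow}
Let $J$ be $24c$-firm and let $P$ be closed, with $|P|\le10c$ and with gate $Y$. There is a connected set $T\subseteq\beta_J(P)$ such that $T$ contains a free set of $J$ of size $c$, the set $P$ is free in $Y-T$, and $J-T$ is $c$-firm.
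\end{lem}
\begin{proof}
For $a=0,\dots,c$, we construct
\begin{enumerate}[-]
\item a closed set $Q\subseteq V(Y)$ of size $|P|+a$, with $\beta_J(Q)\subseteq\beta_J(P)$;
\item a set $T\subseteq\beta_J(P)\setminus\beta_J(Q)$, connected if $a>0$, with $|T\cap Q|=a$;
\item $|P|$ disjoint paths in $Y$ from $P$ to $Q\setminus T$, avoiding $T$ and $\beta_J(Q)$.
\end{enumerate}
Start with $Q=P$ and $T=\emptyset$. At each step, choose $v\in\beta_J(Q)$ adjacent to $T\cap Q$, or any $v\in\beta_J(Q)$ if $a=0$, and add it to $T$. Apply Lemma \ref{free}(a) to the free set $Q+v$. Append each of the resulting paths to $T$ or to the old path containing its first vertex. This gives the three objects for $a+1$.

At the end, $T\cap Q$ is free. By Lemma \ref{free}(b) and (c), applied to the gate of $Q$, the set $P$ is free in $Y-T$. Finally, $\beta_J(Q\cup X)$ avoids $T$ whenever $|X|\le c$.
\end{proof}

Paths between other clusters may cross a given cluster many times. The next lemma shows that, for most clusters, it is enough to protect $O(\lambda)$ vertices.

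\begin{lem}\label{room}
Let $H_1,\dots,H_\sigma$ be distinct clusters and $G'$ an induced subgraph of $G$. For each $i$, let $J_i$ be an induced subgraph of both $G'$ and $H_i$ which is $24c$-firm for $H_i$. Let $R$ be a set of $\lambda$ vertices, $1\le\lambda\le c$, which is free in $G'$ for every $H_j$. Then, for more than half of the indices $i$, there is a connected set $T\subseteq V(J_i)\setminus R$ such that
\begin{enumerate}[-]
\item $T$ contains a set of size $c$ which is free in $J_i$ for $H_i$;
\item $R$ is free in $G'-T$ for every $H_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $G^+$ be $G'$ with a new vertex $o$ adjacent to the vertices of $R$. We write $i$-big for big for $H_i$.

Each index is either \emph{sealed} or \emph{released}. A sealed index $i$ has a closed set $P_i$ of $J_i$, with $|P_i|\le10\lambda$. We write $B_i=\beta_{J_i}(P_i)$, and $Y_i$ for the gate. Initially all indices are sealed, with $P_i=\emptyset$. Let $F$ be obtained from $G^+$ by deleting, for each sealed $i$, the edges from $B_i$ to vertices outside $J_i$. Thus $Y_i$ is attached to the rest of $F$ only through $P_i$.

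To \emph{open} a vertex $v\in B_i$ means the following. If $|P_i|<10\lambda$, replace $P_i$ by the closed set which Lemma \ref{free}(a) gives for $P_i+v$. Otherwise release $i$. Afterwards $v$ lies in no $B_j$, and $F$ has only gained edges.

A set $D$ is \emph{admissible} in a graph if it is $j$-big for some $j$ and $o\notin N[D]$.

\medskip
\emph{Step 1: an exchange.} Let $i$ be sealed, let $T\subseteq B_i$, and let $P'\supseteq P_i$ be free in $Y_i-T$. Let $D$ be admissible in $F-T$, and take $N(D)$ and $N[D]$ in that graph. We claim that some admissible set of $F$ has at most
\begin{equation}\label{exch}
\begin{cases}
|N(D)|-|(P'\setminus P_i)\setminus D| & \text{if $D$ is $i$-big},\\
|N(D)|-|(P'\setminus P_i)\cap N[D]| & \text{otherwise}
\end{cases}
\end{equation}
neighbors in $F$.

Put $X=N(D)\cap V(Y_i)$. If $|X|<|P'|$, the big component of $Y_i-T-X$ lies in $D$ in the first case and misses $N[D]$ in the second. By (\ref{few}), we get $|P'\setminus D|\le|X|$ and $|P'\cap N[D]|\le|X|$ respectively. These bounds are trivial if $|X|\ge|P'|$. In the first case take $D\cup B_i$, whose neighbors lie in $(N(D)\setminus X)\cup(P_i\setminus D)$. In the second case take $D\setminus V(Y_i)$, whose neighbors lie in $(N(D)\setminus X)\cup(P_i\cap N[D])$. It is still big for another cluster, as the clusters are disjoint. This proves the claim.

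\medskip
\emph{Step 2: tight sets.} Suppose that every admissible set of $F$ has at least $\ell$ neighbors, where $0\le\ell<\lambda$. Call it \emph{tight} if it has exactly $\ell$. We show that at most $4\sigma$ openings remove all tight sets. Opening creates no new tight set.

Apply (\ref{exch}) with $T=\emptyset$ and $P'=P_i+v$, for $v\in B_i$. For a tight set $D$ and a sealed index $i$, we get
\begin{equation}\label{side}
B_i\subseteq D\ \text{ if $D$ is $i$-big},\qquad B_i\cap N_F[D]=\emptyset\ \text{ otherwise.}
\end{equation}

If two tight sets $D,D'$ are $i$-big, so is their intersection, because $J_i$ is $2\ell$-firm. By submodularity, $D\cap D'$ and $D\cup D'$ are tight, and $N_F[D\cap D']=N_F[D]\cap N_F[D']$. A tight set which is not $j$-big misses a $j$-big component, so it contains less than one third of $U\cap V(H_j)$. Hence $D\cup D'$ is $j$-big only if $D$ or $D'$ is.

Let $D_0$ be a minimal tight set, and $I$ the set of indices for which it is big. Let $\mathcal D$ be the family of tight sets which are big exactly for $I$. It is closed under union and intersection, and $D_0$ is its least member. We claim that two openings suffice to make no member of $\mathcal D$ tight.

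If an edge of $G^+$ joins $B_i$ to $B_j$, with $i\in I$ and $j\notin I$, open its two ends and use (\ref{side}). Suppose that there is no such edge. Let $v\in B_i$, with $i\in I$ sealed. A member $D$ of $\mathcal D$ stays tight after $v$ is opened only if $N_{G^+}(v)\subseteq N_F[D]$. If no member satisfies this, open $v$.

Otherwise, for each such $v$, let $D_v$ be the least member satisfying it. Put $D=D_0\cup\bigcup_vD_v\in\mathcal D$. Since $R$ is free and $\ell<\lambda$, the graph $G^+-N_F(D)$ has a path from $D$ to $o$. So some edge $uu'$ of $G^+$ has $u\in D$ and $u'\notin N_F[D]$. This edge is missing from $F$. By (\ref{side}) and the choice of $D$, the vertex $u$ lies in no $B_i$. Thus $u'\in B_j$ for some $j\notin I$. Open $u'$, and if $u\notin D_0$, also open a vertex $v$ with $u\in D_v$. A member of $\mathcal D$ which stays tight must contain $u$. It then gains the neighbor $u'$ by (\ref{side}), a contradiction. The claim follows.

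To count these rounds, form a directed graph on $\{0,1,\dots,\sigma\}$. For $i\ge1$, draw an arc $j\to i$ if every tight $i$-big set is $j$-big, where no set is $0$-big. Arcs are never lost. Before the round, $I$ is a strong component with no entering arc. After the round, for $i\in I$, either there is no tight $i$-big set or the least one is big for an index outside $I$. So an arc enters $I$. The number of strong components plus the number of those with no entering arc has therefore decreased. This sum lies between $2$ and $2\sigma+2$, so there are at most $2\sigma$ rounds.

\medskip
\emph{Step 3: conclusion.} Apply Step 2 for $\ell=0,\dots,\lambda-1$. After at most $4\sigma\lambda$ openings, every admissible set of $F$ has at least $\lambda$ neighbors. A released index has received more than $10\lambda$ openings, so more than half of the indices are still sealed.

For a sealed $i$, take $T\subseteq B_i$ from Lemma \ref{grow}. By (\ref{exch}) with $P'=P_i$, every admissible set of $F-T$ has at least $\lambda$ neighbors. For $|X|<\lambda$ and any $j$, the graph $G'-T-X$ has a $j$-big component. If this component missed $R$, it would be admissible in $F-T$ with fewer than $\lambda$ neighbors. So it meets $R$. The choice $X=R\setminus T$ is therefore impossible, which gives $R\cap T=\emptyset$.
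\end{proof}

\section{Clusters and frames}

In this section, we apply Lemma \ref{room} repeatedly. A new connected set could cut off the neighbors of the earlier ones. To prevent this, each connected set sends a flow which ends in a thinly spread measure. The flows are shortened until they lie in a region with small boundary, and the next set is chosen outside that region.

We use the following form of a theorem of Edmonds \cite{edmonds}. If $f$ is a nonnegative submodular function on the subsets of $V$, with $f(\emptyset)=0$, and $y\in\mathbb{R}_{\ge0}^V$, then
\begin{equation}\label{poly}
\max\{\nu(V): 0\le\nu\le y,\ \nu(D)\le f(D)\text{ for all }D\}=\min_D\,\big(f(D)+y(V\setminus D)\big).
\end{equation}
If $f$ is not monotone, apply the usual statement to $D\mapsto\min_{D'\supseteq D}f(D')$.

Put
$$t=\min\Big\{4K,\ \Big\lfloor\frac{n}{2000\,\omega^2h}\Big\rfloor\Big\},\qquad \rho=\frac{50\,\omega h}{c}.$$
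Then $1\le t\le c/10$.

\begin{lem}\label{many}
Let $R$ be a set of $\lambda$ vertices, $1\le\lambda\le c$, which is free in $G$ for each of $\sigma$ clusters. One can delete disjoint connected sets from $G-R$, each contained in one of these clusters, so that the graph $G'$ left from $G$ has the following properties.
\begin{enumerate}[(a)]
\item $R$ is free in $G'$ for each of these clusters.
\item At least $\sigma t/4$ of the deleted sets $T$ are \textbf{good}: whenever $|X|\le c/4$, the graph $G'-X$ has a component which is big for the cluster containing $T$ and contains a neighbor of $T$.
\end{enumerate}
\end{lem}
\begin{proof}
We delete the sets one at a time, keeping (a), until at least half of the clusters contain $t$ deleted sets.

\medskip
\emph{The data.} Suppose that $T_1,\dots,T_a$ have been deleted from a cluster $H$, where $a\le t$, and let $H'=H-\bigcup_jT_j$. We keep a set $E$ containing one vertex of each $T_j$. We also keep a core $J$ of $H$, obtained at cost at most $3ha$, such that $J-E\subseteq H'$. Put
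$$W=U\cap V(J-E),\qquad f(D)=|N_{H'}(D)|+|W\cap D|\quad(D\subseteq V(H')).$$
By Lemma \ref{core}, $H'$ is $24c$-firm, and $\beta_{H'}(X)$ contains all but at most $2h$ vertices of $W$ whenever $|X|\le24c$.

For each $j$, we keep a \emph{flow}: nonnegative values on the paths of $H'$ which start at a neighbor of $T_j$. Its total value $\varphi_j$ is at most $c$, and the paths of this flow containing any one vertex have total value at most $1$. Let $\mu(v)$ be the total value, over all $j$, of the paths ending at $v$. We require
\begin{equation}\label{thin}
\rho\,\mu(D)\le f(D)\qquad\text{for all }D\subseteq V(H').
\end{equation}
Initially $a=0$ and $J=H$.

\medskip
\emph{Shortening.} Among the systems of flows satisfying these conditions, with the same values $\varphi_j$, choose one which minimizes the sum of value times length over all paths. The sets with equality in (\ref{thin}) are closed under union, by submodularity. Let $\Omega$ be the largest one. Then $f(\Omega)\le\rho tc$.

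Every vertex of a path of positive value, except possibly its last vertex, lies in $\Omega$. Otherwise we could stop a small part of that path at this vertex without violating (\ref{thin}).

Trim $\Omega\cap V(J)$ from $J$, at cost at most $f(\Omega)+t$. The total cost is at most
$$3ht+\rho tc+t\le51\,\omega ht\le n/(20\omega).$$
So further splits give a core $J^\circ$. The graph $J^\circ-E$ is $24c$-firm and is contained in $H'-\Omega$. This core is used only for the present step.

\medskip
\emph{The next set.} Apply Lemma \ref{room} to the graphs $J^\circ-E$ of all the clusters. More than half of the clusters contain fewer than $t$ deleted sets, so the lemma gives a set $T$ in such a cluster $H$.

Call a connected set of $H'$ \emph{deep} if it lies in $\beta_{H'}(X)$ for every $X$ disjoint from it with $|X|<c$. The set $T$ is deep, because it contains a free set of size $c$. Order its vertices so that every initial segment is connected. Let $T_{a+1}$ be the first nonempty deep initial segment, and $e$ its last vertex. Deleting $T_{a+1}\subseteq T$ preserves (a).

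If $T_{a+1}=\{e\}$, put $S=\emptyset$. Otherwise $T_{a+1}-e$ lies in a component $S$ of some $H'-X$, with $|X|<c$, which is not big. In both cases $f(S)<c+2h$. Trim $S\cap V(J)$ from $J$, at cost at most $f(S)+t\le3h$, and continue by splits to get the new core. Add $e$ to $E$. Write $H''$, $W'$ and $f'$ for the new versions of $H'$, $W$ and $f$.

\medskip
\emph{The old flows.} Since $T_{a+1}$ avoids $\Omega$, a path of positive value which meets $T_{a+1}$ ends there. Discard these paths. Their total value is at most $\mu(S)+\mu(e)\le3h/\rho+t$. For $D\subseteq V(H'')$, we have
$$\rho\,\mu(D)\le f(D\cup S)\le f'(D)+f(S)+1+|W\setminus W'| .$$
By (\ref{poly}), we can restore (\ref{thin}) for $f'$ by reducing the remaining flows by at most $(3h+|W\setminus W'|)/\rho$ in total.

\medskip
\emph{The new flow.} Let $\mu$ now refer to the reduced flows. Apply (\ref{poly}) to $f'-\rho\mu$ and the indicator vector of $W'$. The minimum is at least $|W'|-\rho tc\ge0.9n-t-\rho tc\ge\rho c$. So there is a vector $\nu$ supported on $W'$, with $0\le\nu\le1$ and total $\rho c$, such that $\rho\mu(D)+\nu(D)\le f'(D)$ for all $D$.

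Send a maximum flow in $H''$ from the neighbors of $T_{a+1}$, with capacity $1$ at each vertex and with at most $\nu(v)/\rho$ ending at $v$. Let $X\subseteq V(H'')$ with $|X|<c$. Since $T_{a+1}$ is deep, it has a neighbor in $\beta_{H''}(X)$. This component has $\nu$-measure at least $\rho c-2h$. By the max-flow min-cut theorem, the new flow has value at least $c-2h/\rho$. This completes the step.

\medskip
\emph{The count.} Consider a cluster with $t$ deleted sets. By robustness, $W$ has lost at most $3(\omega+1)ht+t\le4\omega ht$ vertices during the whole process. Adding up the losses above gives
$$tc-\sum_j\varphi_j\le t^2+\frac{(8+4\omega)ht}{\rho}\le\frac{tc}{5}.$$
So at least half of its sets have $\varphi_j\ge c/2$.

These sets are good. Indeed, suppose that $|X|\le c/4$ and that $T_j$ has no neighbor in $\beta_{H'}(X)$. Let $D$ be the union of the other components of $H'-X$. Each path of the flow of $T_j$ meets $X$ or ends in $D$. By (\ref{thin}),
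$$\varphi_j\le|X|+f(D)/\rho\le c/4+3h/\rho<c/2 .$$
Summing over at least half of the clusters proves (b).
\end{proof}

\begin{thm}\label{group}
Consider $\sigma$ pairwise $\lambda$-equivalent clusters, where $\lambda\le c/2$. Let $X_0$ be a vertex set with $6(|X_0|+K)<\lambda$. Then their common component $\beta_G(X_0)$ supports $\min\{K,\sigma t/4\}$.
\end{thm}
\begin{proof}
Work first with one of the clusters. By Lemma \ref{free}(a), there is a free set $\partial$ of size $s\le|X_0|$ with $B=\beta_G(\partial)\subseteq\beta_G(X_0)$.

Any free set $P$ with $|P|<\lambda$ extends to a larger one. Take $Q$ and the paths from Lemma \ref{free}(a), and take $v\in\beta_G(Q)$. Parts (b) and (c), with a trivial path at $v$, show that $P+v$ is free. Thus $\partial$ extends to a free set $R$ of size $\lambda$. By equivalence, $R$ is free for all $\sigma$ clusters.

Apply Lemma \ref{many}, and keep $k=\min\{K,\lceil\sigma t/4\rceil\}$ good sets $T_1,\dots,T_k$. Let $|X|<\lambda/2$. By (\ref{few}), the big component of $G'-X$ for each cluster contains more than half of $R$. So these components coincide. Call this component $\beta'(X)$. It contains a neighbor of every $T_i$.

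The sets $T_i$ avoid $\partial$ and have a neighbor in $\beta'(\partial)\subseteq B$, so they lie in $B$. We check that they form a $k$-frame.

If $|X|<2(s+k)$, then $|X\cup\partial\cup\{v\}|\le3(s+K)<\lambda/2$. The connected set $\beta'(X\cup\partial\cup\{v\})$ lies in $B'\setminus X$ and meets both $L_i-v$ and $L_j$. Menger's theorem gives (i).

If $|X|<s$, then $\beta'(X)$ meets the free set $\partial$. It also contains $\beta'(X\cup\partial\cup\{v\})$, so it meets $L_i-v$. Hence $G-\bigcup_jT_j$ has $s$ disjoint paths from $\partial$ to $L_i-v$. Each contains only one vertex of $\partial$, and so lies in $B'\cup\partial$. This is (ii).

Theorem \ref{frame} concludes the proof.
\end{proof}

\section{Strong controllability and eigenvalue multiplicity}

In this section, we apply Theorem \ref{group} in many non-adjacent regions and add the results.

For $\lambda\le\kappa$, a cluster orients each separation of $G$ of order less than $\lambda$ towards the side containing its big component. The other side, separator included, contains less than one third of the weight of the cluster. Three such sides cannot cover $G$, so this orientation is a tangle of order $\lambda$. Clusters which are not $\lambda$-equivalent give distinct tangles. We use the tree of tangles theorem of Robertson and Seymour in the following form.

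\begin{thm}[{\cite[(10.3)]{rs}}]\label{tangles}
Given $g\ge1$ distinct tangles of order $\lambda$ in a graph, there is a tree-decomposition with one node for each tangle such that every edge of the tree induces a separation of order less than $\lambda$, and each tangle orients this separation towards its own node.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
We first complete the proof that $Z(G)\ge z$ implies $M(G)\ge K$. Put $\lambda_j=20^jK$ for $0\le j\le p$. For a cluster $H$, let $s_j(H)$ be the size of its $\lambda_j$-equivalence class. Since
$$K>s_0(H)\ge\dots\ge s_p(H)\ge1,$$
there is a $j<p$ with $s_j(H)\le K^{1/p}s_{j+1}(H)$. Label $H$ by such a $j$ and by the power of two $\sigma$ with $\sigma\le s_{j+1}(H)<2\sigma$.

Some label $(j,\sigma)$ is given to at least $m/(p\Lambda)$ clusters. Let $g$ be the number of $\lambda_j$-classes containing a cluster with this label. Each of them has at most $2\sigma K^{1/p}$ members, so
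$$g\sigma\ge\frac{m}{2p\Lambda K^{1/p}} .$$
Each of them also contains $\sigma$ clusters which are $\lambda_{j+1}$-equivalent.

Apply Theorem \ref{tangles} to these $g$ classes. At least half of the nodes of the tree have degree at most $2$. For such a node, let $X_0$ be the union of the separators of its incident edges, so that $|X_0|<2\lambda_j$. For a cluster of the corresponding class, $\beta_G(X_0)$ lies in the bag of the node and in no other bag. The sets obtained from different nodes are thus disjoint and non-adjacent.

We have $6(|X_0|+K)<18\lambda_j<\lambda_{j+1}\le c/2$. By Theorem \ref{group} and (\ref{add}),
$$M(G)\ge\lceil g/2\rceil\,\min\{K,\sigma t/4\}.$$
If $\sigma t\ge4K$, we are done. Otherwise $t<4K$, so $t\ge n/(4000\,\omega^2h)$. Using $mn\ge z/(5\Lambda)$ and (\ref{size}), we get
$$M(G)\ge\frac{g\sigma t}{8}\ge\frac{z}{320000\,p\,K^{1/p}\Lambda^2\omega^2h}\ge K .$$

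Now let $G$ be any nonempty graph and $M=M(G)\ge1$. Take $K=M+1\le2M$. Then $Z(G)<z$, and so
$$Z(G)\le4M^2\,2^{\alpha\sqrt{\log(2M)}}\le M^2\,2^{(\alpha+2)\sqrt{\log(2M)}} .\qedhere$$
\end{proof}

We can now give an upper bound in Question \ref{q}.

\begin{cor}
Let $G$ be a nonempty simple undirected graph. Suppose that for every $A\in\mathcal{Q}_{su}(G)$ there is a real matrix $B$ with $m$ columns such that $(A,B)$ is controllable. Then the system is strongly $S$-controllable for some vertex set $S$ with
$$|S|\le m^2\,2^{C\sqrt{\log(2m)}} .$$
It is enough to make the assumption for the self-damped matrices $A$.
\end{cor}
\begin{proof}
Adding a multiple of the identity makes a matrix self-damped and preserves its multiplicities. So the assumption gives $M(G)\le m$. Apply Theorems \ref{main} and \ref{ssc}.
\end{proof}

\section{Related results}

In this section, we compare Theorem \ref{main} with earlier work and say where the tools come from. We know of no published upper bound for $Z(G)$ in terms of $M(G)$ alone which holds for all graphs.

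The closest result on the side of zero forcing is due to Cameron, Janssen, Mathew and Zhang \cite{cameron}. They proved that $Z(G)\le(\mathrm{pw}(G)+1)\,\mathrm{ft}(G)$, where $\mathrm{pw}$ is the path-width and $\mathrm{ft}$ is the largest number of disjoint forts. Lemma \ref{fort} is in the spirit of their bounds for vertex cuts. Their argument pays for a whole separator each time it finds a fort. Here the connected sets of a frame share their paths, and each null vector costs only $K^{1+o(1)}$ vertices of the zero forcing set, whatever the width of the graph.

On the side of the nullity, Colin de Verdi\`ere \cite{cdv} related eigenvalue multiplicity to tree-width through a minor-monotone parameter which grows linearly on triangular grids. With the grid theorem of Chuzhoy and Tan \cite{tan}, this bounds the tree-width by $M(G)^{9+o(1)}$. Tree-width and path-width are at most $Z(G)$ \cite{barioli}, so Theorem \ref{main} bounds both by $M(G)^{2+o(1)}$.

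The perturbation in Theorem \ref{frame} is the transversality argument behind the Strong Arnold Property \cite{cdv}, with additional equations on a boundary. The use of disjoint paths to bound the generic rank of a submatrix of an inverse is standard, see \cite{trek}. Lemma \ref{clusters} follows the pattern of well-linked decompositions \cite{cks,cc}. Growing a tree while pushing a separator, as in Lemma \ref{grow}, is a method of \cite{brst,leaf}. Lemma \ref{room} is a sparse connectivity certificate in the spirit of \cite{ni}, with big components in place of vertices.

Finally, we comment on the exponent. A cubic expander on $\nu$ vertices has tree-width, and hence zero forcing number, of order $\nu$. Its set $\mathcal{Q}_{su}(G)$ has dimension $5\nu/2$, while the symmetric matrices of nullity $k$ have codimension $k(k+1)/2$. The two can meet transversally only if $k\le\sqrt{5\nu}$. An exponent below $2$ in Theorem \ref{main} would therefore require, on all large cubic expanders, matrices whose nullity far exceeds what transversality allows. This shows a barrier, but it is not a proof of optimality.

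\section{Conclusion}

We have shown that every simple undirected graph satisfies
$$M(G)\le Z(G)\le M(G)^{2+o(1)} .$$
A large zero forcing number thus always comes with an eigenvalue of large multiplicity for some symmetric choice of the weights. For an undirected networked system with free or nonzero diagonal, strong controllability needs at most about the square of the number of inputs required in the worst case when the weights are known. The following problems are not settled here.

\begin{enumerate}[-]
\item Is $Z(G)=O(M(G)^2)$? The factor $2^{O(\sqrt{\log M})}$ comes from the choice of the scale $\lambda_j$ in Section 7. All the other losses are polylogarithmic.
\item Are there graphs with $Z(G)\ge M(G)^{2-o(1)}$ and $M(G)$ arbitrarily large? Cubic expanders are natural candidates.
\item Does a bound with exponent $2+o(1)$ hold for directed graphs, simple or with loops? Our clusters and gates rely on separators which block paths in both directions.
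\end{enumerate}

\end{document}
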